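# UNSUPERVISED CLASSIFICATION OF RANDOM DISTRIBUTIONS: ORTHOGONALITY AND THE NUMBER OF BINS

Claude

*Autonomous unpublished manuscript*

We classify $n$ random distributions drawn from an unknown finite mixture, using only their masses on $m=2^l$ dyadic bins. For Dirichlet components with arbitrary base measures, and for Kraft components with positive splitting densities, a single algorithm is consistent as $n,m\to\infty$ if and only if the components are mutually orthogonal. For fixed $n$, orthogonality is not enough.

For normalized weighted gamma and Pitman–Yor components with distinct base measures equivalent to Lebesgue measure, a second algorithm is consistent for every fixed $n$. As $n,m\to\infty$, it classifies the whole sample correctly with probability tending to one if $\limsup m^{-1}\log n<C$, where $C$ is explicit. If the base densities have integrable logarithms and the weight functions are bounded below, no method improves on $C$, even when the mixture is known.

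*AMS subject classifications.* Primary 62H30, 60G57; secondary 60F10, 60G30.

*Key words and phrases.* Chernoff information, clustering, Dirichlet processes, Kraft processes, mixture, Pitman–Yor processes, weighted gamma processes.

## 1. Introduction

A random distribution (RD) is a random element of the space $\mathbf P(V)$ of probability measures on a set $V$. RDs are the natural model when each statistical unit is described by a histogram. A heterogeneous population of such units is then a mixture $\sum_{s=1}^Kp_sP_s$ of laws on $\mathbf P(V)$, and one wants to find the component from which each unit came.

Emilion (2002, 2005) proposed to cluster the histograms on a dyadic partition of $V=[0,1)$ and then to refine the partition. The main result of Emilion (2005), Theorem 3, concerns normalized weighted gamma components with distinct base measures equivalent to Lebesgue measure. It states that, for fixed $n$, the posterior class probabilities of the S.A.E.M. algorithm tend to the class indicators, and that the weights are recovered when $n\to\infty$ afterwards. No rate is given. The proof applies the martingale theorem to likelihood ratios of the orthogonal components, and so does not account for the fact that the components must be estimated.

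We improve this theorem in two directions. In both, the components are unknown, and S.A.E.M. is replaced by another algorithm.

First, we remove the assumption on the base measures. For Dirichlet processes with arbitrary base measures, and for a nonparametric class containing the usual Kraft processes, orthogonality is necessary and sufficient for consistency as $n$ and $m$ grow (Theorem 1). The same holds for weighted gamma processes with log-integrable weight functions, if $K$ and a lower bound on the $p_s$ are given. In this generality the sample size must grow (Proposition 2).

Second, under Emilion's assumption on the base measures, and allowing Pitman–Yor components as well, we obtain exact classification for fixed $n$, an explicit error exponent $C$, and exact classification for growing $n$ when $\limsup m^{-1}\log n<C$ (Theorem 2). Under a mild regularity condition, both the exponent and the threshold are optimal (Theorem 3).

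The closest work on rates is Dreveton, Gözeten, Grossglauser and Thiran (2024). They bound the clustering error of any mixture from below by a Chernoff information, and the reduction to testing in Theorem 3 is of the same kind. Their matching upper bounds require a known parametric family, independent coordinates, a good initial clustering, and a Chernoff information of larger order than the dimension. Here the coordinates are dependent, the family is not given, and the information is typically of the order of the dimension. Nguyen and Gupta (2026) study identifiability of Dirichlet mixtures in fixed dimension, and Nieto-Barajas (2026) fits a single Dirichlet process to histograms. The ideas that our algorithms borrow are credited in Section 3.

Section 2 describes the components and defines $C$. Section 3 gives the algorithms, Section 4 the main results, and Section 5 the proofs.

## 2. Orthogonal random distributions

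Let $\lambda$ be Lebesgue measure on $V=[0,1)$. At level $l\ge1$ there are $m=2^l$ bins $V_j=V_{jl}=[\frac{j-1}m,\frac jm)$, with midpoints $x_j$. The *histogram* of $X$ is the vector $(X(V_j))_{j\le m}$, which we assume to be observed exactly. We write $\nu(\varphi)=\int\varphi\,d\nu$.

### 2.1. Ferguson and Lo RDs

Let $\alpha$ be a nonzero finite measure on $V$, and let $G$ be the gamma random measure with $Ee^{-G(\varphi)}=\exp\{-\alpha(\log(1+\varphi))\}$. For an $\alpha$-integrable function $\beta>0$ on $V$, the weighted gamma process of Lo (1982) is $\mu=\beta G$. We use this definition throughout, and write $\mathcal D(\alpha;\beta)$ for the law of $\mu/\mu(V)$. The case $\beta=1$ is the Dirichlet process $\mathcal D(\alpha)$ of Ferguson (1973).

If $\log\beta\in L^1(\alpha)$, comparison of Laplace functionals shows that the law of $\beta G$ has the positive density

$$\exp\{G(1-1/\beta)-\alpha(\log\beta)\}\tag{2.1}$$

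with respect to that of $G$ [see Tsilevich, Vershik and Yor (2001)]. In that case $\mathcal D(\alpha;\beta)$ is equivalent to $\mathcal D(\alpha)$.

### 2.2. Pitman–Yor RDs

Let $0<\sigma<1$, $\theta>-\sigma$, and let $\alpha$ be a probability measure. Let $\mu$ be the stable random measure with $E_0e^{-\mu(\varphi)}=\exp\{-\alpha(\varphi^\sigma)\}$. Then $\mathcal{PY}(\sigma,\theta,\alpha)$ is the law of $\mu/\mu(V)$ after tilting by $\mu(V)^{-\theta}/E_0\mu(V)^{-\theta}$ [Pitman and Yor (1997)].

Before tilting, the $\mu(V_j)$ are independent and distributed as $\alpha(V_j)^{1/\sigma}S$, where $Ee^{-uS}=e^{-u^\sigma}$. We have $ES^a<\infty$ for every real $a<\sigma$. The density $\psi_\sigma$ of $\log S$ is continuous and positive, and $e^{\sigma y}\psi_\sigma(y)$ has a positive limit as $y\to+\infty$ [Zolotarev (1986)].

### 2.3. Tail-free and Kraft RDs

For $r\ge1$, let $U_r(X)$ be the vector of ratios $X(V_{2j-1,r})/X(V_{j,r-1})$, $j\le2^{r-1}$, with the convention $0/0=-1$. These vectors generate the $\sigma$-field of $\mathbf P(V)$. Put $\mathcal T_a=\sigma(U_r:r>a)$. A law is *tail-free* if $U_1,U_2,\dots$ are independent. Dirichlet processes are tail-free [Ferguson (1974)].

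**Definition 1.** A tail-free law is *regular* if it is a Dirichlet process, with any base measure, or if each $U_r$ has a law equivalent to Lebesgue measure on the unit cube.

The second case includes the processes of Kraft (1964) whose splitting variables have positive densities on $(0,1)$. No parametric form is imposed on these densities.

The next proposition is essentially classical [see Korwar and Hollander (1973) and Ghosal and van der Vaart (2017), Chapters 3 and 4]. It makes the hypothesis of Theorem 1 explicit.

**Proposition 1.**

*i) Two regular tail-free laws are either equivalent, or mutually singular on every $\mathcal T_a$.*

*ii) $\mathcal D(\alpha)$ and $\mathcal D(\alpha')$ are equivalent if and only if $\alpha$ and $\alpha'$ have the same diffuse part, the same set $A$ of atoms, and*
$$\sum_{x\in A}\big(\log\alpha\{x\}-\log\alpha'\{x\}\big)^2<\infty .$$

### 2.4. The exponent of orthogonality

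The quantitative results use the following assumption.

**(A)** Each $P_s$ is either $\mathcal D(\alpha_s;\beta_s)$, in which case we put $\sigma_s=0$, or $\mathcal{PY}(\sigma_s,\theta_s,\alpha_s)$. Moreover $\alpha_s=f_s\lambda$ with $f_s>0$ a.e., and the pairs $(\sigma_s,\alpha_s)$ are distinct.

Let $L_s$ be the probability measure on $V\times\mathbb R$ with density

$$g_s(x,y)=\begin{cases}f_s(x)e^{f_s(x)y}\,1_{(y<0)},&\sigma_s=0,\\ \psi_{\sigma_s}\big(y-\sigma_s^{-1}\log f_s(x)\big),&\sigma_s>0.\end{cases}$$

For two components of the same type (both Lo or both Pitman–Yor), set

$$B_{st}(u,c)=-\int_0^1\log\Big(\int_{\mathbb R} g_s(x,y)^ug_t(x,y+c)^{1-u}dy\Big)dx,\qquad C_{st}=\inf_{c\in\mathbb R}\ \sup_{0<u<1}B_{st}(u,c).$$

For components of different types, set $C_{st}=\infty$. Finally,

$$C=\min_{s\ne t}C_{st}.$$

The infimum over $c$ accounts for the scale of $\mu$, which is lost in the normalization. For two Lo components, a shift multiplies the inner integral by $e^{-uf_sc}$ if $c>0$, and by $e^{(1-u)f_tc}$ if $c<0$. The infimum is therefore attained at $c=0$, and

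$$C_{st}=\sup_{0<u<1}\int_0^1\log\frac{uf_s+(1-u)f_t}{f_s^uf_t^{1-u}}\,d\lambda.\tag{2.2}$$

Neither the $\beta_s$ nor the $\theta_s$ enter $C$.

## 3. Two algorithms

Both algorithms receive the level-$l$ histograms of $X_1,\dots,X_n$. Unspecified ties are broken by a fixed rule.

### 3.1. Agreement algorithm

A *simple rule on levels $(a,b]$* is a function of $(U_{a+1},\dots,U_b)$ with values in some $\{1,\dots,K'\}$, whose level sets are finite Boolean combinations of events of the form "a given coordinate is at most a given rational number".

A *pair* consists of integers $K'\ge1$ and $1\le a<b<c$, and of two simple rules $h,h'$ with values in $\{1,\dots,K'\}$, on levels $(a,b]$ and $(b,c]$ respectively. Fix an enumeration of all pairs. A pair is *eligible* if it is among the first $n$, with $K'\le n$ and $c\le l$. Its score is

$$\frac{\hat e+n^{-1/4}+1/a}{\hat v},$$

where

$$\hat e=\frac1n\#\{i:h(X_i)\ne h'(X_i)\},\qquad \hat v=\min_{u\le K'}\frac1n\#\{i:h(X_i)=h'(X_i)=u\}.$$

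**Step 1.** Let $\hat K$ be the largest $K'$ among the eligible pairs of score less than $1/2$.

**Step 2.** Among the eligible pairs with $K'=\hat K$, select one of least score, and return $\hat z_i=h(X_i)$.

In the *constrained version*, $K$ and a number $\delta>0$ are given. Step 1 is skipped, and Step 2 runs over the eligible pairs with $K'=K$ and $\hat v\ge\delta$. In either version, a single class is returned if no pair qualifies.

That agreement between conditionally independent rules certifies their accuracy is the principle of co-training [Blum and Mitchell (1998), Dasgupta, Littman and McAllester (2001)]. Step 1 rests on a rank bound of the kind used by Kasahara and Shimotsu (2014).

### 3.2. Template algorithm

Under (A), the entries of a histogram are a.s. positive and distinct. Indeed, before any tilting the $\mu(V_j)$ are independent and infinitely divisible with infinite Lévy measures, so their laws have no atoms [Sato (1999), Theorem 27.4]. Put

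$$\nu_X=\frac1m\sum_{j=1}^m\delta_{(x_j,\log X(V_j))}.$$

For a measure $\nu$ on $V\times\mathbb R$, let $\nu^c$ be its image under $y\mapsto y+c$. Define

$$\|\nu\|=\sup_{x,y}\big|\nu([0,x]\times(-\infty,y])\big|,\qquad d(\nu,\nu')=\inf_c\|\nu^c-\nu'\|.$$

Then $d$ is a pseudometric, unchanged by a common rescaling of $y$. In its arguments we write $X$ for $\nu_X$. The masses that two measures give to a rectangle differ by at most $4\|\nu-\nu'\|$.

Let $N=\min(n,m^2)$, $M=\min(n,m)$ and $\eta=M^{-1/3}$. Let $k$ be the largest power of $2$ not exceeding $M^{1/7}$.

The *grid* of a histogram $Y$ consists of $k^2$ boxes. Its $k$ columns cut $V$ into equal intervals. Its $k$ rows cut $\mathbb R$, at order statistics, into intervals that each contain $m/k$ of the numbers $\log Y(V_j)$. Summing over these boxes, define

$$J(X|Y)=\max\Big\{0,\ \min_c\sum_A\nu_X^c(A)\log\frac{\nu_X^c(A)}{\nu_Y(A)+\eta}\Big\}.$$

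**Step 1.** Choose $I\subset\{1,\dots,N\}$ of size $K$ that minimizes
$$\operatorname{cost}(I)=\sum_{i\le N}\min_{i'\in I}d(X_i,X_{i'})^2.$$
The $X_{i'}$, $i'\in I$, are the *templates*.

**Step 2.** Assign each $X_i$, $i\le n$, to the template $Y$ that minimizes $J(X_i|Y)$. Break ties by the least $d(X_i,Y)$.

If $K$ is unknown, replace it by the least size $\hat K$ of a set with $\operatorname{cost}(I)\le N/l$. Only $O(m^2)$ shifts matter in $d$ and in $J$, so for fixed $K$ the number of operations is polynomial in $n$ and $m$.

Medoids in Kolmogorov–Smirnov distance were used for i.i.d. sequences by Wang et al. (2019). Tests based on empirical relative entropy go back to Hoeffding (1965). Li, Nitinawarat and Veeravalli (2014) showed, for outlier detection on a finite alphabet, that such tests approach the exponent for known laws as the number of sequences grows.

## 4. Main results

Let $(z_i,X_i)_{i\ge1}$ be i.i.d., with $P(z_i=s)=p_s>0$ for $s=1,\dots,K$, and $X_i\sim P_s$ given $z_i=s$. The mixture is fixed and $K\ge2$. A *classifier* computes labels $\hat z_1,\dots,\hat z_n$ from the $n$ histograms of level $l$. Its loss is

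$$\ell=\min_\pi\frac1n\#\{i:\pi(\hat z_i)\ne z_i\},$$

where $\pi$ ranges over the permutations of the positive integers. For an optimal $\pi$, let $\hat p_s$ be the proportion of indices with $\pi(\hat z_i)=s$. It differs from the sample frequency of class $s$ by at most $\ell$.

### 4.1. Arbitrary base measures

**Theorem 1.**

*i) Suppose that the $P_s$ are regular tail-free and mutually singular. Then almost surely, as $\min(n,l)\to\infty$, the agreement algorithm satisfies $\hat K=K$ eventually, $\ell\to0$ and $\hat p_s\to p_s$.*

*ii) Suppose that the $P_s$ are mutually singular and that each is equivalent to a regular tail-free law. This allows $\mathcal D(\alpha;\beta)$ with any $\alpha$ and $\log\beta\in L^1(\alpha)$. Then the same limits for $\ell$ and $\hat p_s$ hold for the constrained version, given $K$ and $0<\delta<\min_sp_s$.*

*iii) If two components are not mutually singular, then $E\ell$ is bounded below by a positive constant, for all $n\ge2$, all $l$ and all classifiers.*

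When the components are known, orthogonality allows a single observation to be classified. When they are unknown, no fixed sample size is enough.

**Proposition 2.** *Fix $n\ge3$ and a classifier at each level $l$. There are mutually singular Dirichlet processes $P_1,P_2$, with equivalent finite-dimensional distributions, such that under $\frac12P_1+\frac12P_2$ the probability $P(\ell=0\mid\text{both classes occur})$ does not tend to $1$ as $l\to\infty$.*

### 4.2. Base measures equivalent to Lebesgue measure

Let $\mathcal E$ be the event that each class $s$ has at least $p_sN/2$ members among the first $N$ observations. It depends only on the labels, and $P(\mathcal E^c)$ is exponentially small in $N$.

**Theorem 2.** *Assume (A). Then $C>0$, and the template algorithm, given $K$, has the following properties.*

*i) Fix $n$, and condition on any label vector in which all classes occur. There is $c>0$ such that $P(\ell>0)\le e^{-cm}$ for large $l$. Hence, almost surely, $\ell=0$ for all large $l$.*

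*ii) For every $r<C$, we have $E(\ell\mid\mathcal E)\le e^{-rm}$ whenever $\min(n,l)$ is large enough.*

*iii) Let $n,l\to\infty$ in any manner. Then $\hat p\to p$ in probability. If $\limsup m^{-1}\log n<2C$, then $\sqrt n(\hat p-p)$ converges in law to $\mathcal N(0,\operatorname{diag}(p)-pp^T)$. If $\limsup m^{-1}\log n<C$, then $P(\ell=0)\to1$.*

*iv) With $\hat K$ in place of $K$, the almost sure assertion of i) holds for every label vector, iii) is unchanged, and ii) holds along sequences with $l\to\infty$ and $n/l\to\infty$.*

**Theorem 3.** *Assume (A), that $\log f_s\in L^1(\lambda)$ for all $s$, and that $\inf\beta_s>0$ for the Lo components. Consider any classifier, possibly depending on the true mixture.*

*i) For every $r>C$, we have $E(\ell\mid\mathcal E)\ge e^{-rm}$ whenever $\min(n,l)$ is large enough.*

*ii) If $l\to\infty$ and $\liminf m^{-1}\log n>C$, then $P(\ell=0)\to0$.*

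*iii) Let $t_{is}$ be the true posterior probability of class $s$ given the histogram of $X_i$. Then $-m^{-1}\log E(1-t_{iz_i})\to C$ as $l\to\infty$.*

Under these assumptions, and when $C<\infty$, the critical number of bins for classifying $n$ RDs without error is therefore $C^{-1}\log n$, whether or not the mixture is known. For $\mathcal D(\lambda)$ against $\mathcal D(2\lambda)$, formula (2.2) gives $C=\log2-1-\log\log2\approx0.0597$.

## 5. Proofs

The letter $\kappa$ denotes constants that do not depend on $n$ or $l$. We use the theorem of Kakutani (1948): two countable products of pairwise equivalent laws are equivalent if the product of the Hellinger affinities is positive, and mutually singular otherwise.

**PROOF OF PROPOSITION 1.**

i) Under a regular law, each bin is either a.s. null or a.s. of positive mass. If a bin is null for one law only, then at every deeper level so is one of its sub-bins. The positions of the entries $-1$ in $U_r$ then separate the two laws for every large $r$.

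If the null bins are the same, the two laws of $U_r$ are equivalent for each $r$, and Kakutani's theorem applies. All the affinities are positive, so a zero product remains zero after the first $a$ factors are removed.

ii) The mass $X\{x\}$ is a.s. positive if $x$ is an atom of $\alpha$, and a.s. zero otherwise. Different sets of atoms thus give singular laws.

Suppose that both sets equal $A$. Then $X(\cdot\mid A^c)$ is a Dirichlet process whose base is the diffuse part, unless this part vanishes, in which case $X(A^c)=0$. Distinct diffuse base measures give singular Dirichlet processes [Korwar and Hollander (1973)].

There remains the case of equal diffuse parts. Since $\Gamma(a)=\Gamma(1+a)/a$, the affinity of two gamma laws with bounded shapes $a,b$ satisfies

$$-\log\frac{\Gamma(\frac{a+b}2)}{\sqrt{\Gamma(a)\Gamma(b)}}=\log\cosh\Big(\frac12\log\frac ab\Big)+O(a+b).$$

By Kakutani's theorem, the two gamma random measures are equivalent if the stated series converges, and singular otherwise. The same holds after normalization, because $G(V)$ is independent of $G/G(V)$ and the two laws of $G(V)$ are equivalent. □

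**PROOF OF THEOREM 1 i) and ii).**

For a pair, let $e=P(h\ne h')$ and $v=\min_uP(h=h'=u)$. Consider the events $\{h\neq h'\}$, $\{h=h'=u\}$ and $\{z=s,h=u\}$, for those of the first $n$ pairs that have $K'\le n$. There are $O(n^2)$ such events. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely for all large $n$, each of their frequencies is within $n^{-1/4}$ of its probability. We work on this event, which does not involve $l$.

If an eligible pair has score less than $1/2$, then $\hat v>2n^{-1/4}$. Consequently

$$v>\hat v/2,\qquad e/v\le2\cdot\text{score}<1.\tag{5.1}$$

*Good pairs exist.* Let $\varepsilon>0$ and $a>1/\varepsilon$. By Proposition 1, the $P_s$ are mutually singular on $\mathcal T_a$. Hence $z$ is a.s. equal to a $\mathcal T_a$-measurable function of $X$. The events used in simple rules on levels beyond $a$ form an algebra generating $\mathcal T_a$. So there are $b$ and a simple $K$-valued rule $h$ on $(a,b]$ with $P(h\ne z)<\varepsilon$. The same argument on $\mathcal T_b$ gives $h'$.

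This pair has $e<2\varepsilon$ and $v>\min_sp_s-2\varepsilon$, and it is eligible once $\min(n,l)$ is large. It follows that the least score among eligible pairs with $K'=K$ tends to $0$. This remains true under the constraint $\hat v\ge\delta$.

*Tail-free components.* Here $h$ and $h'$ are independent given $z$. With $H_{su}=P_s(h=u)$ and $H'_{su}=P_s(h'=u)$, we have

$$P(h=u,h'=u')=\sum_sp_sH_{su}H'_{su'}.$$

This $K'\times K'$ matrix has rank at most $K$. If $e<v$, it is strictly diagonally dominant, hence invertible, so $K'\le K$. By (5.1) and the existence of good pairs, $\hat K=K$ eventually.

Now let $K'=K$ and $v>0$. For each $u$, choose $s=s(u)$ with $p_sH_{su}H'_{su}\ge v/K$. Then

$$e\ge p_s(1-H_{su})H'_{su}\ge(1-H_{su})\,v/K.$$

If $Ke/v<1/2$, then $H_{s(u)u}>1/2$ for all $u$. Thus $u\mapsto s(u)$ is a bijection, and

$$P(s(h)\ne z)\le Ke/v.\tag{5.2}$$

For the selected pair, $e/v\to0$ by (5.1). Therefore $\ell\le Ke/v+Kn^{-1/4}\to0$. The strong law of large numbers then gives $\hat p_s\to p_s$.

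*Components equivalent to tail-free laws $Q_s$.* Let $D_s=dP_s/dQ_s$ and

$$\varepsilon_a=\max_sE_{Q_s}\big|D_s-E_{Q_s}(D_s\mid U_1,\dots,U_a)\big|.$$

By martingale convergence, $\varepsilon_a\to0$. By independence under $Q_s$, we have $|P_s(A)-Q_s(A)|\le\varepsilon_a$ for $A\in\mathcal T_a$.

The score of the selected pair tends to $0$. So this pair has $a\to\infty$, $e\to0$ and, eventually, $v\ge\delta/2$. Under the mixture $\sum p_sQ_s$, the bound (5.2) is then at most $K(e+\varepsilon_a)/(v-\varepsilon_a)$, which tends to $0$. Returning to the $P_s$ adds at most $\varepsilon_a$, and we conclude as before. □

**PROOF OF THEOREM 1 iii).**

Let $\omega_l(s,t)$ be the total mass of the minimum of the laws of the histogram under $P_s$ and under $P_t$. Let $F_{ii'}$ be the event that exactly one of the equalities $\hat z_i=\hat z_{i'}$ and $z_i=z_{i'}$ holds. On $F_{ii'}$, one of $i,i'$ is misclassified. Hence

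$$2\ell\ge\frac1{n(n-1)}\sum_{i\ne i'}1_{F_{ii'}}.\tag{5.3}$$

Condition on $(z_j,X_j)_{j\ne i}$ with $z_{i'}=s$. Then $\{\hat z_i=\hat z_{i'}\}$ is a test of the hypothesis $z_i=s$, based on one histogram. So, for $t\ne s$,

$$P\big(F_{ii'}\mid(z_j,X_j)_{j\ne i}\big)\ge\min(p_s,p_t)\,\omega_l(s,t)\,1_{(z_{i'}=s)}.\tag{5.4}$$

Finally, $\omega_l(s,t)$ is at least the total mass of $P_s\wedge P_t$. This is positive if $P_s$ and $P_t$ are not singular. □

**PROOF OF PROPOSITION 2.**

Take a dense sequence of distinct points $\xi_j$ in $V$. Put $a_j=2^{-j}$ and $\tau_j=1/(4\sqrt j)$. With independent uniform signs $\epsilon_{sj}$, let

$$\alpha_s=\sum_ja_j(1+\epsilon_{sj}\tau_j)\delta_{\xi_j},\qquad s=1,2.$$

Almost surely $\sum_jj^{-1}1_{(\epsilon_{1j}\ne\epsilon_{2j})}=\infty$. By Proposition 1, $\mathcal D(\alpha_1)$ and $\mathcal D(\alpha_2)$ are then singular. Their finite-dimensional distributions are equivalent, since $\alpha_1$ and $\alpha_2$ have the same null sets.

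Fix a label vector $z$ with class sizes $n_1,n_2$. Let $\mathbb Q_z$ be the joint law of the $n$ underlying gamma random measures, averaged over the signs. Let $\mathbb Q$ be their law when all $\tau_j$ are replaced by $0$. Both laws are products over $j$, with equivalent factors. The chi-square divergence of the $j$th factors is

$$\prod_{s=1,2}\Big(\frac14\sum_{\pm,\pm}\rho_{a_j}(\pm\tau_j,\pm\tau_j)^{n_s}\Big)-1,\qquad \rho_a(u,w)=\frac{\Gamma(a)\Gamma(a(1+u+w))}{\Gamma(a(1+u))\Gamma(a(1+w))}.$$

Using $\Gamma(x)=\Gamma(1+x)/x$, we see that $\rho_a(u,w)$ extends smoothly to $0\le a\le1$, $|u|,|w|\le1/4$. It equals $1$ when $uw=0$.

Consequently $\sum_{\pm,\pm}\rho_a(\pm\tau,\pm\tau)^{n_s}-4$ is the second central difference in $u$ of the second central difference in $w$ of $\rho_a^{n_s}$ at the origin. It is $O(\tau^4)$, uniformly in $a$. The divergences are thus $O(j^{-2})$, and they dominate the squared Hellinger distances. By Kakutani's theorem, every $\mathbb Q_z$ is equivalent to $\mathbb Q$.

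Suppose that the classifier were consistent for almost every choice of signs. By dominated convergence, it would return the partition defined by $z$ with $\mathbb Q_z$-probability tending to $1$, for every $z$ in which both classes occur. Since $n\ge3$, two such vectors define different partitions. This contradicts the equivalence of their laws. □

**LEMMAS FOR THEOREM 2.**

From now on (A) holds. For a Lo component put $Z_j=\log\mu(V_j)$ and $\gamma_s=m$. For a Pitman–Yor component put $Z_j=\log\mu(V_j)+\sigma_s^{-1}\log m$ and $\gamma_s=1$. In both cases, $\nu_X$ is a translate of

$$\nu_Z=\frac1m\sum_j\delta_{(x_j,Z_j)}.$$

Let $E_0$ denote expectation before tilting, so that $E_0=E$ for Lo components. Let $\bar\nu_s=E_0\nu_Z$ under component $s$. Finally let $F_{sj}=m\alpha_s(V_j)$ be the average of $f_s$ on $V_j$. As step functions on $V$, these averages converge to $f_s$ a.e.

**Lemma 1.** *After division of the second coordinate of $\bar\nu_s$ by $\gamma_s$, we have $\|\bar\nu_s-L_s\|\to0$. There is $\Delta>0$ such that $d(\bar\nu_s,\bar\nu_t)>\Delta$ for $s\ne t$ and large $l$. Moreover $C>0$.*

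*Proof.* The distribution function of $L_s$ is continuous, so pointwise convergence of distribution functions suffices for the first claim. In the Pitman–Yor case it follows because, before tilting, $Z_j$ is distributed as $\sigma_s^{-1}\log F_{sj}+\log S$.

In the Lo case,

$$E\exp\{-e^{my+Z_j}\}=\exp\Big\{-m\int_{V_j}\chi_m\,d\lambda\Big\},\qquad\chi_m=m^{-1}\log(1+e^{my}\beta_s)\,f_s.$$

The functions $\chi_m$ converge to $y^+f_s$, and are dominated by the integrable function $(y^++\log(1+\beta_s))f_s$. So they and their bin averages converge to $y^+f_s$ in $L^1$.

For each $\varepsilon>0$, up to a uniform $o(1)$, the variable $\exp\{-e^{my+Z_j}\}$ lies between the indicators of $\{Z_j/m\le-y-\varepsilon\}$ and $\{Z_j/m\le-y+\varepsilon\}$. Hence the rescaled mass of $[0,x]\times(-\infty,-y]$ tends to $\int_0^xe^{-y^+f_s}d\lambda$. This is its mass under $L_s$.

If $s,t$ have the same type, then $d(\bar\nu_s,\bar\nu_t)\to d(L_s,L_t)$. The function $c\mapsto\|L_s^c-L_t\|$ is continuous and tends to $1$ at infinity. So the limit vanishes only if $L_t=L_s^c$ for some $c$.

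For Lo components, the supports then force $c=0$, whence $f_s=f_t$. For Pitman–Yor components, the Laplace transforms of the stable laws force $\sigma_s=\sigma_t$ and $f_t=e^{\sigma_sc}f_s$. Again $f_s=f_t$, since both integrate to $1$. Both conclusions are excluded by (A).

Also, by the usual comparison of Hellinger and total variation distances, for every $c$,

$$B_{st}(\tfrac12,c)\ge1-\iint\sqrt{g_s(x,y)g_t(x,y+c)}\,dy\,dx\ge\tfrac12d(L_s,L_t)^2.$$

So $C_{st}>0$.

If the types differ, divide both second coordinates by $m$. Every translate of the Pitman–Yor measure puts mass $1-o(1)$ on a horizontal strip of height $o(1)$. The Lo measure gives such strips mass $o(1)$, uniformly in their position. Thus $\liminf d(\bar\nu_s,\bar\nu_t)\ge1/2$. □

**Lemma 2.** *Let $X\sim P_s$.*

*a) $E\exp\{m\,d(X,\bar\nu_s)^2\}\le m^\kappa$.*

*b) If $Y$ is a fixed histogram with $d(Y,\bar\nu_s)<\eta/4$, then for $r>0$,*
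$$P(J(X|Y)>r)\le\exp\{-rm+\kappa k^2\log m\}.$$

*Proof.* We first show that, for bounded measurable $\varphi$,

$$Ee^{m\nu_Z(\varphi)}\le m^\kappa e^{\sup\varphi-\inf\varphi}\,\bar\nu_s(e^\varphi)^m.\tag{5.5}$$

Without a tilt, this follows from independence and the arithmetic-geometric mean inequality.

For a tilt with $\theta\ge0$, use $\mu(V)^{-\theta}\le\mu(V_j)^{-\theta}$ for one bin with $\alpha_s(V_j)\ge1/m$. For $\theta<0$, use $\mu(V)^{|\theta|}\le\sum_j\mu(V_j)^{|\theta|}$. Recall that $E_0\mu(V_j)^{-\theta}=\alpha_s(V_j)^{-\theta/\sigma}ES^{-\theta}$. In both cases the tilt is at most $\sum_jw_j(Z_j)$, where $w_j\ge0$ and $\sum_jE_0w_j(Z_j)\le m^\kappa$. Moreover

$$E_0\big[w_j(Z_j)e^{\varphi(x_j,Z_j)}\big]\le e^{\sup\varphi-\inf\varphi}\,E_0w_j(Z_j)\,E_0e^{\varphi(x_j,Z_j)}.$$

This reduces (5.5) to the untilted case.

a) Consider the $m^2$ quadrants whose corners have first coordinate $x_j$ and, as second coordinate, a quantile of order $i/m$ of the second marginal of $\bar\nu_s$, with $+\infty$ for $i=m$. Let $D$ be the maximum of $|\nu_Z(A)-\bar\nu_s(A)|$ over these quadrants. The marginal has no atoms, so monotonicity gives

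$$d(X,\bar\nu_s)\le\|\nu_Z-\bar\nu_s\|\le D+1/m.$$

For $0<\varepsilon\le1$, apply (5.5) with $\varphi=\pm4\varepsilon1_A$. Hoeffding's lemma gives $\bar\nu_s(e^\varphi)\le\exp\{\pm4\varepsilon\bar\nu_s(A)+2\varepsilon^2\}$. Therefore $P(D\ge\varepsilon)\le m^\kappa e^{-2m\varepsilon^2}$. Integrating this bound, and using $m(D+1/m)^2\le mD^2+3$, proves a).

b) Translate $\nu_Y$ together with its grid so that $\|\nu_Y-\bar\nu_s\|<\eta/4$. This does not change $J$. Every box $A$ then satisfies $w_A:=\nu_Y(A)+\eta\ge\bar\nu_s(A)$.

If $J(X|Y)>r$, the vector $q=(\nu_Z(A))_A$ satisfies $\sum_Aq_A\log(q_A/w_A)>r$. It has at most $(m+1)^{k^2}$ possible values. Fix one such value $q$, and let $\varphi=\log((q_A+1/m)/w_A)$ on $A$. Then

$$\bar\nu_s(e^\varphi)\le1+k^2/m,\qquad e^{\sup\varphi-\inf\varphi}\le4m/\eta\le4m^2.$$

Also $\nu_Z(\varphi)>r$ whenever the vector takes the value $q$. By (5.5), this has probability at most $4m^{\kappa+2}e^{k^2-rm}$. Summing over $q$ proves b). □

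The next lemma is deterministic. It says that no histogram is close, in the sense of $J$, to two accurate templates.

**Lemma 3.** *Let $s\ne t$ and $0<r<C_{st}$. For $M$ large enough, if $d(Y,\bar\nu_s)<\eta/4$ and $d(Y',\bar\nu_t)<\eta/4$, then every histogram $X$ with positive entries satisfies*
$$\max\{J(X|Y),J(X|Y')\}>r.$$

*Proof.* Suppose that both quantities are at most $r$ along a sequence with $M\to\infty$. Along it, $m\to\infty$, $k\to\infty$ and $k^2\eta\to0$.

Translate $\nu_Y$ and its grid to within $\eta/4$ of $\bar\nu_s$. Translate $\nu_X$ to its optimal position for that grid. Then divide the second coordinates by $\gamma_s$, and call the two resulting measures $\xi_m$ and $R_m$. By Lemma 1, $\|\xi_m-L_s\|\to0$.

Let $\varphi$ be constant on each rectangle of a fixed finite product partition of $V\times\mathbb R$ into intervals. Let $\varphi^*$ be equal, on each box $A$ of the grid, to the supremum $\varphi_A^*$ of $\varphi$ on $A$. Then $\varphi^*=\varphi$ outside a bounded number of rows and columns, each of $\xi_m$-mass $1/k$. Jensen's inequality gives

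$$R_m(\varphi)\le R_m(\varphi^*)\le r+\log\sum_A(\xi_m(A)+\eta)e^{\varphi_A^*}=r+\log L_s(e^\varphi)+o(1).\tag{5.6}$$

Take $\varphi=a1_{(|y|>b)}$, with $a$ large and then $b$ large. This shows that $(R_m)$ is tight. Pass to a subsequence converging weakly to a probability measure $R$ on $[0,1]\times\mathbb R$. Its first marginal is $\lambda$.

By uniform approximation, (5.6) yields $R(\varphi)\le r+\log L_s(e^\varphi)$ for every continuous $\varphi$ with compact support. The relative entropy $\mathrm{KL}(R|L_s)$ is the supremum of $R(\varphi)-\log L_s(e^\varphi)$ over such $\varphi$ [the Donsker–Varadhan formula; see Dembo and Zeitouni (1998)]. Hence $\mathrm{KL}(R|L_s)\le r$.

The same construction for $Y'$ gives, along a further subsequence, $R'_m\to R'$ with $\mathrm{KL}(R'|L_t)\le r$. Since both come from $\nu_X$, the measure $R_m'$ is the image of $R_m$ under a map $y\mapsto(\gamma_s/\gamma_t)y+c_m$.

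Assume, by symmetry, that $\gamma_s\le\gamma_t$. Tightness of both sequences forces $(c_m)$ to be bounded, so we may suppose that $c_m\to c$.

If the types differ, then $\gamma_s/\gamma_t\to0$, and the second marginal of $R'$ is $\delta_c$. This contradicts $R'\ll L_t$.

If the types agree, then $R'=R^c$. Write $R=dx\,R_x(dy)$. For $0<u<1$, Jensen's inequality gives

$$u\,\mathrm{KL}\big(R_x|g_s(x,\cdot)\big)+(1-u)\,\mathrm{KL}\big(R_x|g_t(x,\cdot+c)\big)\ge-\log\int g_s(x,y)^ug_t(x,y+c)^{1-u}dy.$$

Integrating in $x$, we get $r\ge B_{st}(u,c)$ for every $u$. Thus $r\ge C_{st}$, a contradiction. □

**PROOF OF THEOREM 2.**

Lemma 1 gives $C>0$. Condition on the labels. Let $N_s$ be the size of class $s$ among the first $N$ observations, and let

$$W=\sum_{i\le N}d(X_i,\bar\nu_{z_i})^2.$$

By Lemma 2 a) and independence,

$$P(W>w)\le m^{\kappa N}e^{-mw}.\tag{5.7}$$

From each class $s$ present among these observations, choose the member nearest to $\bar\nu_s$. The resulting set has cost at most $4W$. On the other hand, for any set $I$, the triangle inequality summed over class $s$ gives

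$$N_s\min_{i'\in I}d(X_{i'},\bar\nu_s)^2\le2\operatorname{cost}(I)+2W.\tag{5.8}$$

Hence, if all $N_s\ge1$, each class has a template $Y_s$ with

$$d(Y_s,\bar\nu_s)^2\le10W/N_s.\tag{5.9}$$

When these distances are less than $\Delta/2$, the templates $Y_1,\dots,Y_K$ are distinct.

i) For large $l$ we have $N=M=n$, so $\eta$ is fixed. Choose $\varepsilon>0$ with $5\sqrt\varepsilon<\min(\eta/4,\Delta/2)$. On $\{W\le\varepsilon\}$, (5.9) gives, for every $i$ and every $t\ne z_i$,

$$d(X_i,Y_{z_i})<5\sqrt\varepsilon<d(X_i,Y_t).$$

By the first inequality, some translate of $\nu_{X_i}$ gives each box $A$ a mass at most $\nu_{Y_{z_i}}(A)+\eta$. So $J(X_i|Y_{z_i})=0$, and Step 2, with its rule for ties, selects $Y_{z_i}$. We conclude by (5.7) and the Borel–Cantelli lemma.

ii) Fix labels in $\mathcal E$ and $r'$ with $\max(r,0)<r'<C$. We have $N\ge M$ and $mM^{-3/4}\ge m^{1/4}$. So for large $M$, (5.7) gives

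$$P(W>NM^{-3/4})\le\exp(-mM^{1/4}/2).$$

Outside this event, (5.9) shows that, for large $M$,

$$d(Y_s,\bar\nu_s)\le(20/p_s)^{1/2}M^{-3/8}<\min(\eta/4,\Delta/2).$$

Suppose in addition that $X_i$ has class $s$ and is assigned to $Y_t$, with $t\ne s$. Then $J(X_i|Y_t)\le J(X_i|Y_s)$, and Lemma 3 forces $J(X_i|Y_s)>r'$.

Since $J(X_i|X_i)=0$, there is then an index $i'\le N$, different from $i$, such that

$$d(X_{i'},\bar\nu_s)<\eta/4\quad\text{and}\quad J(X_i|X_{i'})>r'.$$

For each such index, condition on $X_{i'}$ and apply Lemma 2 b). There are at most $m^2$ indices. Averaging over $i$, we get

$$E(\ell\mid\mathcal E)\le\exp(-mM^{1/4}/2)+m^2\exp(-r'm+\kappa m^{2/7}\log m).$$

This is at most $e^{-rm}$ for large $M$.

iii) We have $P(\mathcal E)\to1$. By ii), $\ell\to0$ in probability. Likewise $\sqrt n\,\ell\to0$ in probability if $\limsup m^{-1}\log n<2C$. The assertions on $\hat p$ now follow from the law of large numbers and the central limit theorem for the label frequencies. The last assertion follows from $P(\ell>0\mid\mathcal E)\le nE(\ell\mid\mathcal E)$.

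iv) Let $K_0$ be the number of classes present among the first $N$ observations. For these classes $N/N_s$ is bounded, both when $n$ is fixed and on $\mathcal E$. By (5.7), for large $l$,

$$P(W>N/(4l))\le e^{-mN/(5l)}.$$

Outside this event, some set of size $K_0$ has cost at most $N/l$. By (5.8), every set of cost at most $N/l$ has a member within $O(l^{-1/2})$ of $\bar\nu_s$, for each class present. For large $l$, Lemma 1 shows that such a set has at least $K_0$ members. Thus $\hat K=K_0$.

The failure probability is summable in $l$, and it is $o(e^{-rm})$ for every $r$ when $n/l\to\infty$. It remains to apply i)–iii) to the classes present. □

**PROOF OF THEOREM 3.**

We first show that, for two components of the same type,

$$\liminf_{l\to\infty}m^{-1}\log\omega_l(s,t)\ge-C_{st}.\tag{5.10}$$

The method is the change of measure of Chernoff (1952).

In the Lo case, take $c=0$, and let $q_j,q_j'$ be the densities of $\log G(V_j)$ for the bases $\alpha_s,\alpha_t$. In the Pitman–Yor case, fix any $c$, and let $q_j,q_j'$ be the untilted densities of $Z_j$ under $s$ and of $Z_j-c$ under $t$. Put

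$$\rho_j(u)=\int q_j^u(q_j')^{1-u},\qquad\zeta_j=1+|\log F_{sj}|+|\log F_{tj}|,\qquad B(u)=B_{st}(u,c).$$

By Jensen's inequality, $\zeta_j$ is at most the average over $V_j$ of the integrable function $1+f_s+f_t+|\log f_s|+|\log f_t|$. Hence the step functions defined by the $\zeta_j$ are uniformly integrable, and $\max_j\zeta_j=o(m)$.

*The affinities.* In the Lo case, computing with gamma densities gives

$$-\log\rho_j(u)=\log\frac{uF_{sj}+(1-u)F_{tj}}{F_{sj}^uF_{tj}^{1-u}}+O\big(\alpha_s(V_j)+\alpha_t(V_j)\big).$$

In the Pitman–Yor case, $q_j$ and $q_j'$ are translates of $\psi_{\sigma_s}$ and $\psi_{\sigma_t}$, by $a_j=\sigma_s^{-1}\log F_{sj}$ and $a_j'=\sigma_t^{-1}\log F_{tj}-c$. Translation is continuous in $L^1$, so $\rho_j(u)$ is continuous in $(a_j,a_j')$. Also $\psi_\sigma(y)\ge e^{-y}/\kappa$ for $y\ge0$. Integrating over the unit interval to the right of $\max(a_j,a_j')$ gives $\rho_j(u)\ge e^{-|a_j-a_j'|}/\kappa$.

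In both cases, $0\le-\log\rho_j(u)\le\kappa\zeta_j$ uniformly in $u$, and these step functions converge a.e. to the integrand of $B(u)$. Therefore

$$-\frac1m\sum_j\log\rho_j(u)\to B(u),\qquad0<u<1.\tag{5.11}$$

The integrand of $B$ is nonnegative, concave and differentiable in $u$. It tends to $0$ at both ends of $(0,1)$, because the two densities are positive on the same set. It has an integrable bound independent of $u$. By dominated convergence, and monotonicity of difference quotients, $B$ is also nonnegative, concave and differentiable, with limit $0$ at both ends. So $B$ attains its maximum at some $u_0\in(0,1)$, and $B'(u_0)=0$.

*The change of measure.* Let $R$ be the law on $\mathbb R^m$ with density $\prod_jq_j^{u_0}(q_j')^{1-u_0}/\rho_j(u_0)$. Let $\Lambda=\sum_j\log(q_j/q_j')(y_j)$. For small $h$, (5.11) gives

$$m^{-1}\log E_Re^{h\Lambda}\to B(u_0)-B(u_0+h),$$

and this limit is $o(h)$ as $h\to0$. Markov's inequality, with small $h$ of either sign, yields $R(|\Lambda|>\varepsilon m)\to0$ for every $\varepsilon>0$. Consequently, for any sets $A_m$ with $R(A_m)\to1$,

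$$\int_{A_m}\min\Big(\prod_jq_j,\prod_jq_j'\Big)\ge\prod_j\rho_j(u_0)\,E_R\big(e^{-|\Lambda|}1_{A_m}\big)\ge e^{-m(B(u_0)+o(1))}.\tag{5.12}$$

*Lo components.* Multiplying $\beta$ by a constant does not change $\mathcal D(\alpha;\beta)$, so we may assume $\beta_s,\beta_t\ge1$. Their logarithms are then integrable, and the densities (2.1) are bounded below by a positive constant. The histogram is a function of the unnormalized masses, and taking images can only increase the mass of the minimum of two measures. So (5.12), with $A_m=\mathbb R^m$, proves (5.10).

*Pitman–Yor components.* Take $A_m=\{\max_j|y_j|\le\varepsilon m\}$. Hölder's inequality gives

$$R(|y_j|>\varepsilon m)\le\rho_j(u_0)^{-1}\Big(\int_{|y|>\varepsilon m}q_j\Big)^{u_0}.$$

This is exponentially small in $m$, uniformly in $j$, because $\max_j\zeta_j=o(m)$ and $\log S$ has exponential tails. Thus $R(A_m)\to1$.

On $A_m$, both total masses satisfy $|\log\mu(V)|\le\varepsilon m+O(\log m)$. So for large $l$ both tilts are at least $e^{-\kappa\varepsilon m}$, with $\kappa$ independent of $\varepsilon$. Under both components, the histogram is the same function $(e^{y_j}/\sum_ie^{y_i})_j$ of $y$. Hence

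$$\omega_l(s,t)\ge e^{-m(B(u_0)+\kappa\varepsilon+o(1))}.$$

Letting $\varepsilon\to0$ and optimizing over $c$ proves (5.10).

We now prove the three assertions. The lower bounds are empty if $C=\infty$. Otherwise, choose $s,t$ with $C_{st}=C$.

i) Let $\mathcal E_i\subset\mathcal E$ be the event that the class sizes required by $\mathcal E$ are reached without counting observation $i$. It does not depend on $(z_i,X_i)$. As $N\to\infty$, we have $P(\mathcal E_i,\,z_{i'}=s)\to p_s$, uniformly in $i\ne i'$. By (5.3) and (5.4),

$$E(\ell1_{\mathcal E})\ge\omega_l(s,t)/\kappa$$

for large $N$. Now apply (5.10).

ii) Let $b_l$ be the Bayes error for labelling one histogram when the mixture is known. Then $b_l\ge\min(p_s,p_t)\,\omega_l(s,t)$. So $nb_l\to\infty$, by (5.10).

Reveal the first $\lceil n/2\rceil$ labels. With probability tending to $1$, they include every class. If they do, and if $\ell=0$, then all the remaining labels can be named correctly. By independence, no procedure does this with probability greater than $(1-b_l)^{\lfloor n/2\rfloor}$, which tends to $0$.

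iii) We have $E(1-t_{iz_i})=E(1-\sum_st_{is}^2)$ and $b_l=E(1-\max_st_{is})$. Therefore

$$b_l\le E(1-t_{iz_i})\le2b_l.$$

The required lower bound on $b_l$ was obtained in ii).

For the upper bound, define $k$ and $\eta$ with $n=m$. By Lemma 2 a), for large $l$ there are deterministic histograms $Y_s$, with distinct positive entries, such that $d(Y_s,\bar\nu_s)<\eta/4$. By Lemmas 2 b) and 3, the rule that minimizes $J(\cdot|Y_s)$ over $s$ errs with probability at most $e^{-rm+o(m)}$, for every $0<r<C$. The same bound holds for $b_l$. □

## REFERENCES

Blum, A. and Mitchell, T. (1998). Combining labeled and unlabeled data with co-training. *Proc. 11th Conf. on Computational Learning Theory*, 92–100.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23**, 493–507.

Dasgupta, S., Littman, M. L. and McAllester, D. (2001). PAC generalization bounds for co-training. *Advances in Neural Information Processing Systems* **14**.

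Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Dreveton, M., Gözeten, A., Grossglauser, M. and Thiran, P. (2024). Universal lower bounds and optimal rates: achieving minimax clustering error in sub-exponential mixture models. *Proc. Conf. on Learning Theory*. arXiv:2402.15432.

Emilion, R. (2002). Classification et mélanges de processus. *C. R. Math. Acad. Sci. Paris* **335**, 189–193.

Emilion, R. (2005). Process of random distributions: classification and prediction. *Afrika Statistika* **1**.

Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1**, 209–230.

Ferguson, T. S. (1974). Prior distributions on spaces of probability measures. *Ann. Statist.* **2**, 615–629.

Ghosal, S. and van der Vaart, A. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge Univ. Press.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* **36**, 369–401.

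Kakutani, S. (1948). On equivalence of infinite product measures. *Ann. of Math.* **49**, 214–224.

Kasahara, H. and Shimotsu, K. (2014). Non-parametric identification and estimation of the number of components in multivariate mixtures. *J. Roy. Statist. Soc. B* **76**, 97–111.

Korwar, R. M. and Hollander, M. (1973). Contributions to the theory of Dirichlet processes. *Ann. Probab.* **1**, 705–711.

Kraft, C. H. (1964). A class of distribution function processes which have derivatives. *J. Appl. Probab.* **1**, 385–388.

Li, Y., Nitinawarat, S. and Veeravalli, V. V. (2014). Universal outlier hypothesis testing. *IEEE Trans. Inform. Theory* **60**, 4066–4082.

Lo, A. Y. (1982). Bayesian nonparametric statistical inference for Poisson point processes. *Z. Wahrsch. Verw. Gebiete* **59**, 55–66.

Nguyen, H. D. and Gupta, M. (2026). On the identifiability of Dirichlet mixture models. arXiv:2603.21914.

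Nieto-Barajas, L. E. (2026). The Dirichlet process as sampling distribution. arXiv:2607.26185.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* **25**, 855–900.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge Univ. Press.

Tsilevich, N., Vershik, A. and Yor, M. (2001). An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. *J. Funct. Anal.* **185**, 274–296.

Wang, T., Li, Q., Bucci, D. J., Liang, Y., Chen, B. and Varshney, P. K. (2019). K-medoids clustering of data sequences with composite distributions. *IEEE Trans. Signal Process.* **67**. arXiv:1807.11620.

Zolotarev, V. M. (1986). *One-dimensional Stable Distributions*. Amer. Math. Soc.
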